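# Vote Transfers in Apportionment with Parity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In apportionment with parity, a divisor method fixes the seats of each party, and the elected candidates must be evenly split between women and men. Mathieu and Verdugo studied two mechanisms for this problem under the requirement that *additional* votes never cost a candidate her seat. We ask whether a candidate can also be protected when voters *switch* to her.

We show that no deterministic mechanism offers this protection if candidates of the same party and type are to be elected in the order of their votes. This holds for three or more parties, every even house size, every sufficiently large electorate, and every stationary divisor method other than Adams', including D'Hondt and Sainte-Laguë. Without the order requirement there is a threshold that is linear in the number $n$ of parties. For the same methods, the protection is impossible with between $2$ and $2n-7$ seats, and possible with $h\ge 30n$ seats if every party fields $h$ women. We also find the least imbalance between the types that ranking-based mechanisms must tolerate when $h\ge 2n^2$. For even houses, we obtain the protection with exact parity when there are two parties, or when the divisor method is replaced by a guarantee of less than two seats of error per party.

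## 1 Introduction

Is it always safe to vote for one's favorite candidate? In an ordinary open-list election it is. When a voter switches to a candidate, her party cannot lose a seat and she cannot fall in its ranking. We call this guarantee *transfer monotonicity*.

The 2021 election of the Chilean Constitutional Convention combined open lists with gender parity. Mathieu and Verdugo [10] formalized the greedy correction used there and analyzed a biproportional alternative. Their monotonicity axiom concerns a candidate who gains votes while all other counts stay fixed. It does not cover a voter who changes her mind, and Section 2 shows that both mechanisms can unseat the candidate who wins such voters over. We study whether a better mechanism could avoid this.

### 1.1 An Impossibility for Three Parties

Our main result gives a negative answer for three or more parties and every even house size, in large electorates and for the divisor methods with signposts $i-1+s$, where $0<s\le 1$. The only further assumption is that nobody is passed over for a candidate of the same party and type with fewer votes. The mechanism may use all individual vote counts, favor particular parties, and treat the two types differently.

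With two seats, one three-way tie already produces a contradiction. In a large house a mechanism has room to rearrange the seats between one tie and the next. We construct a sequence of $O(h)$ elections that denies it this opportunity and forces it to elect $h/2+1$ candidates of one type. The proof is in Section 3.

### 1.2 A Mechanism for Large Houses

The order assumption cannot be removed. For every divisor method, we give a transfer monotone mechanism with parity when $h\ge 30n$ and each party has at least $h$ female candidates. A house size linear in $n$ is necessary whenever the first signpost is positive. Both results are in Section 4.

### 1.3 Relaxing the Other Requirements

Section 5 examines the remaining hypotheses. With two parties and an even house, maximizing the votes of the elected candidates works. With more parties, one may relax parity or proportionality. For mechanisms that consult only the seat numbers and the ranking of the candidates, as the Chilean one does, we determine the least possible imbalance when $h\ge 2n^2$ and the first signpost is positive. It is about $n/2$. In contrast, an error of less than two seats per party allows exact parity in every even house.

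### 1.4 Literature Overview

Divisor methods are treated by Balinski and Young [2], and biproportionality is due to Balinski and Demange [1]. The closest work is [10], whose model we use. Cembrano et al. [4, 5] study proportionality in three or more dimensions, with gender as one of them, and [11] evaluates the Chilean corrections empirically.

Transfer monotonicity is the candidate monotonicity of Elkind et al. [7], specialized to ballots that name one candidate. J. Peters [13] studies that axiom together with proportionality for ranked ballots, and D. Peters [12] proves a conflict between proportionality and strategyproofness for approval ballots. With our ballots, proportionality and monotonicity are compatible until parity is imposed. Committees with prescribed attributes are studied in [3, 6, 9].

Section 5 uses three known ingredients: score maximization under diversity constraints [3, 6], the zipper lists of electoral practice, and Hamilton's method [2]. Lemmas 4 and 6 yield forms of nonbossiness, a notion due to Satterthwaite and Sonnenschein [14]. We know of no earlier result on the compatibility of transfer monotonicity with parity and party proportionality.

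## 2 Preliminaries

There are $n\ge2$ parties, $h\ge 2$ seats and a finite set $\mathcal C$ of candidates. Each candidate has a party and a type $\mathsf f$ or $\mathsf m$, and we speak of women and men. We always assume the *supply condition* of [10]: every party has at least $\lceil h/2\rceil$ candidates of each type. A *profile* is a nonzero vector $v\in\mathbb R_+^{\mathcal C}$ of votes. We write $Q_p$ for the total of party $p$, and $P_{p\mathsf f},P_{p\mathsf m}$ for the totals of its women and its men.

### 2.1 Divisor Methods

A *signpost sequence* $\gamma$ has $\gamma(0)=0$ and $\gamma(i)\in[i-1,i]$ for $i\ge1$. It may not have both $\gamma(i)=i$ for some $i\ge1$ and $\gamma(j)=j-1$ for some $j\ge2$, so it is strictly increasing on the positive integers. Its divisor method awards the seats to the $h$ largest *quotients* $Q_p/\gamma(i)$, $i\ge 1$. A party without votes has all quotients zero, and otherwise $Q_p/0=\infty$. We denote the seat vector by $J$.

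The sequence is *stationary with parameter $s$* if $\gamma(i)=i-1+s$ for all $i\geq 1$ [8]. D'Hondt has $s=1$, Sainte-Laguë has $s=1/2$ and Adams has $s=0$. The next lemma is proved in the Appendix.

**Lemma 1.** *Break ties between quotients by a fixed order of the parties.*

*(a) If $Q_p$ does not decrease and no other total increases, then $J_p$ does not decrease.*

*(b) If $\sum_pQ_p=h-n$, then $J_p\ge Q_p-1$ for every $p$.*

*(c) If $Q$ is integral and $\sum_p Q_p=h$, then $J=Q$.*

### 2.2 Mechanisms and Transfer Monotonicity

A *mechanism* maps each profile to one set of $h$ elected candidates. A profile $v'$ is a *transfer toward $c$* from $v$ if both have the same total and $v'(d)\le v(d)$ for all $d\ne c$. We consider four properties.

- **(A) Type Parity.** The numbers of elected women and men differ by at most one.
- **(B) Party Proportionality.** The seat numbers of the parties are an outcome of the divisor method.
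- **(C) Order.** If $c$ and $d$ have the same party and type, $v(c)>v(d)$, and $d$ is elected, then $c$ is elected.
- **(D) Transfer Monotonicity.** An elected candidate $c$ remains elected after any transfer toward $c$.

We often use (D) in its contrapositive form: an unelected candidate who gives away some of her votes remains unelected.

Following [10], a mechanism is *exact* if it elects $W$ whenever $v$ is the indicator vector of a set $W$ of $h$ candidates satisfying (A). It is *satisfactory* if it satisfies (A) and (B), is exact and invariant under scaling, and never unseats a candidate who receives additional votes. The last requirement follows from scale invariance and (D), by rescaling to the original total.

Our constructions are defined on all profiles and break ties by fixed orders. A mechanism *for $V$ voters* need only be defined on the integral profiles with total $V$. For such a mechanism, (D) is equivalent to its special case in which a single voter switches.

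Both mechanisms of [10] violate (D). Take D'Hondt, two seats, and two parties with one candidate of each type. Each party wins one seat in the profiles below. The greedy mechanism selects the top candidate of each party and, if both are men, replaces the one with fewer votes. The biproportional mechanism selects the mixed pair with the larger product of votes. Elected candidates are in bold.

| | Woman 1 | Man 1 | Woman 2 | Man 2 |
|---|---|---|---|---|
| Greedy, before | **20** | 30 | 18 | **32** |
| Greedy, after | 23 | **30** | **18** | 29 |
| Biproportional, before | **30** | 20 | 26 | **18** |
| Biproportional, after | 33 | **20** | **26** | 15 |

In both cases Woman 1 loses her seat by winning three voters from Man 2.

## 3 The Impossibility for Three Parties

**Theorem 1.** *Let $n\ge3$, let $h$ be even, and let $\gamma$ be stationary with parameter $s\in(0,1]$. For every sufficiently large $V$, no mechanism for $V$ voters satisfies (A), (B), (C) and (D).*

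Write $h=2k$. Only parties 1, 2 and 3 will receive votes. Party 1 hands its seats to party 2 one at a time, while party 3 stays at the threshold for its first seat. Each handover happens near a three-way tie, which forces the new seat of party 2 to have the same type as the seat of party 3. The votes that carry us to the next tie come from the candidate who has just lost her seat in party 1. By (D) she cannot regain it, and this prevents any rearrangement on the way.

We need two lemmas. For a small $\varepsilon>0$, put $\eta=s\varepsilon/(2h)$, and for $1\le j\le k$ define the party totals

$$
\begin{aligned}
T^j&=\big(\gamma(h-j),\ \gamma(j),\ s\big),\\
Q^j(t)&=T^j+(\eta-t,\ t,\ -\eta),\\
R^j&=T^j+(s/2,\ -s/2,\ 0).
\end{aligned}
$$

We call two vectors of totals *close* if they differ by at most $4\varepsilon$ in each entry.

**Lemma 2.** *For all sufficiently small $\varepsilon$ and all $1\le j\le k$, the following holds.*

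*(a) Totals close to $T^j$ give party 3 at most one seat.*

*(b) The unique seat vectors for $Q^j(-\varepsilon)$, $Q^j(0)$ and $Q^j(\varepsilon)$ are $(h-j,j-1,1)$, $(h-j,j,0)$ and $(h-j-1,j,1)$, respectively.*

*(c) Totals close to $R^j$ have the unique seat vector $(h-j,j-1,1)$.*

*Proof.* At $T^j$, exactly $h-2$ quotients exceed one, none of them from party 3, and each of the three parties has one quotient equal to one. After a small perturbation, the last two seats go to the two largest of these three. This proves (a). At $Q^j(t)$ the three quotients are

$$
1+\frac{\eta-t}{\gamma(h-j)},\qquad 1+\frac{t}{\gamma(j)},\qquad 1-\frac{\varepsilon}{2h}.
$$

Since $\eta<\varepsilon/2$ and $\gamma(j),\gamma(h-j)<h$, the smallest is the second for $t=-\varepsilon$, the third for $t=0$, and the first for $t=\varepsilon$. This proves (b). At $R^j$ the parties have exactly $h-j$, $j-1$ and $1$ quotients that are at least one. These numbers sum to $h$, which gives (c). ∎

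Call a profile *segregated* if all $k$ elected men belong to party 1.

**Lemma 3.** *Assume (A) and (C). Suppose that the candidates of party 1 with positive votes are women $w_1,\dots,w_k$ and men $m_1,\dots,m_k$, with*

$$
0<v(w_1)<\dots<v(w_k),\qquad 0<v(m_1)<\dots<v(m_k). \tag{1}
$$

*(a) The profile is segregated if and only if $m_1$ is elected.*

*(b) If party 1 has $h-j$ seats, where $1\le j\le k$, the profile is segregated if and only if $w_j$ is not elected.*

*Proof.* The candidate $m_1$ has rank $k$ among the men of his party, so (a) follows from (A) and (C). In (b), party 1 elects at least $k-j$ women, with equality exactly when the profile is segregated. The candidate $w_j$ has rank $k-j+1$ among its women, so (b) follows from (C). ∎

*Proof of Theorem 1.* Suppose a mechanism satisfies (A)–(D). We first work with real profiles and pass to $V$ voters at the end.

**The first profile.** Let $\theta=(s/2+\eta+2\varepsilon)/(k(k+1))$, and define $U_1$ as follows.

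- In party 1, the candidates $w_1$ and $m_1$ have $s/2+\theta$ votes each. For $2\le i\le k$, the candidates $w_i$ and $m_i$ have $1+i\theta$ each.
- In party 2, fix women $a_1,\dots,a_k$. The woman $a_1$ and one man have $s/4$ votes each.
- In party 3, a woman $b$ and a man $b'$ have $(s-\eta-2\varepsilon)/2$ votes each.

All other candidates have no votes. The party totals are the case $j=1$ of

$$
R^j+(\eta+2\varepsilon,\ 0,\ -\eta-2\varepsilon). \tag{2}
$$

By Lemma 2(c), party 1 has $h-1$ seats, so it holds all $k$ seats of one type. The votes in $U_1$ and the properties (A)–(D) are symmetric in the types. We may therefore assume that $U_1$ is segregated.

**The remaining profiles.** Given $U_j$ with totals (2), we form three profiles $X_j,Y_j,Z_j$. In each of them $w_j$ gives away $s/2+3\varepsilon$ of the votes she has in $U_j$, to the following recipients.

| | to $a_j$ | to $b$ | to $b'$ | to $m_1$ | Totals | Seats |
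|---|---|---|---|---|---|---|
| $X_j$ | $s/2-\varepsilon$ | $0$ | $2\varepsilon$ | $2\varepsilon$ | $Q^j(-\varepsilon)$ | $(h-j,\,j-1,\,1)$ |
| $Y_j$ | $s/2$ | $2\varepsilon$ | $0$ | $\varepsilon$ | $Q^j(0)$ | $(h-j,\,j,\,0)$ |
| $Z_j$ | $s/2+\varepsilon$ | $2\varepsilon$ | $0$ | $0$ | $Q^j(\varepsilon)$ | $(h-j-1,\,j,\,1)$ |

If $j<k$, obtain $Z'_j$ from $Z_j$ by moving $1-s/2-\varepsilon$ votes from $w_{j+1}$ to $a_j$. By stationarity its totals are $R^{j+1}+(\eta,0,-\eta)$. Then obtain $U_{j+1}$ from $Z'_j$ by moving $2\varepsilon$ votes from $b'$ to $m_1$. Its totals are (2) with $j+1$ in place of $j$.

For small $\varepsilon$, all these profiles satisfy (1). Indeed, $\theta\ge s/(2k(k+1))$, and the women of party 1 give away their votes in the order $w_1,w_2,\dots$. The woman $w_1$ ends with $\theta-3\varepsilon$, and $w_i$ ends with $i\theta-2\varepsilon$ for $i\ge 2$. Among the men of party 1 only $m_1$ changes, by at most $2k\varepsilon$.

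Throughout, $b$ and $b'$ have positive votes and the other candidates of party 3 have none. In $Y_j$ and $Z_j$, each of $a_1,\dots,a_{j-1}$ has at least one vote and strictly more than $a_j$. The woman $a_j$ has positive votes, and the other women of party 2 have none. Thus $a_j$ has rank exactly $j$ among them.

**The induction step.** Suppose $U_j$ is segregated. By Lemma 3(b), $w_j$ is not elected there. By (D) she is not elected at $X_j$ or $Y_j$, and party 1 still has $h-j$ seats in both. Hence $X_j$ and $Y_j$ are segregated. We now show that parties 2 and 3 elect only women at $Z_j$.

At $Y_j$, party 2 elects $j$ women, so it elects $a_j$. The profile $Z_j$ arises from $Y_j$ by moving $\varepsilon$ votes from $m_1$ to $a_j$. Therefore $a_j$ is elected at $Z_j$. By (C), the $j$ seats of party 2 go to $a_1,\dots,a_j$.

At $X_j$, party 3 elects a woman, who must be $b$. Move $2\varepsilon$ votes from $m_1$ to $b$. Then $b$ remains elected, and by Lemma 2(a) the man $b'$ is not elected. Next move $2\varepsilon$ votes from $b'$ to $a_j$. Then $b'$ remains unelected, and the resulting profile is $Z_j$. By (C), party 3 elects no man at $Z_j$.

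So the $j+1$ seats outside party 1 at $Z_j$ all go to women. If $j=k$, this contradicts (A). If $j<k$, then $Z_j$ is segregated and party 1 has $h-j-1$ seats, so $w_{j+1}$ is not elected. By (D) she is not elected at $Z'_j$, where party 1 still has $h-j-1$ seats by Lemma 2(c). Hence $Z'_j$ is segregated and elects $m_1$. Since $U_{j+1}$ is a transfer toward $m_1$, it is segregated by Lemma 3(a). The induction therefore reaches the contradiction at $j=k$.

**Integral votes.** We have used finitely many profiles, counting also their versions with the types exchanged. The argument depends only on which candidates gain and lose between them, and on strict inequalities between votes or between quotients. These facts survive if the parameters $s,\theta,\varepsilon,\eta$ in the vote counts are replaced by sufficiently close rationals, with $\gamma$ unchanged.

Now multiply all profiles by the largest multiple of a common denominator that keeps their total at most $V$. Give the missing votes to $w_k$ in every profile. Their number is bounded independently of $V$, so the strict inequalities persist for large $V$. ∎

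The divisor method enters only through Lemma 2. That lemma also holds for Hamilton's method with $s=2/3$: the totals $Q^j(t)$ then sum to $h$ and have remainders $2/3+\eta-t$, $2/3+t$ and $2/3-\eta$, while $R^j=(h-j,\,j-2/3,\,2/3)$. Thus Theorem 1 also holds when the party seats are assigned by largest remainders.

## 4 Mechanisms without the Order Property

When (C) is dropped, the answer depends on the number of seats per party.

**Theorem 2.** *Let $\gamma$ be a signpost sequence.*

*(a) Suppose $\gamma(1)>0$. If $h$ is even and $h\le 2n-4$, or $h$ is odd and $h\le 2n-7$, then for every sufficiently large $V$ no mechanism for $V$ voters satisfies (A), (B) and (D).*

*(b) If $h\ge30n$ and every party has at least $h$ women, then some scale invariant mechanism satisfies (A), (B) and (D).*

### 4.1 Negative Result for Small Houses

Property (D) protects only the candidate who receives the votes. The next lemma shows that, for suitable profiles, a small gain by a party protects all its candidates at once.

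**Lemma 4.** *Consider $N$ integral vectors of party totals with sum $V$ and a common support, any two of which differ by at most an integer $\Delta$ in each entry. Put $L=N^2|\mathcal C|\Delta+1$, and suppose that all nonzero entries are at least $|\mathcal C|(L+\Delta)$. For every mechanism for $V$ voters satisfying (D), one can choose a profile $v^Q$ with totals $Q$ for each of these vectors so that the following holds. If $Q'_q\le Q_q$ for all $q\ne p$, then every candidate of $p$ elected at $v^Q$ is elected at $v^{Q'}$.*

*Proof.* Fix a reference candidate in each party of the support. Give every other candidate $c$ of these parties $u_c$ votes, chosen independently and uniformly from $\{0,\dots,L-1\}$. Let $v^Q(u)$ be the profile in which the reference candidates complete the totals to $Q$.

Fix $Q,Q'$ and $p$ as in the statement, and a candidate $c$ of $p$. We may assume that $p$ is in the support, since otherwise $Q=Q'$. Let $t=Q'_p-Q_p\in[0,\Delta]$. If $c$ is the reference candidate, then $v^{Q'}(u)$ is a transfer toward $c$ from $v^Q(u)$, and (D) applies.

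Otherwise $v^{Q'}(u+t\mathbf 1_c)$ is such a transfer. The conclusion can therefore fail for $c$ only if she is elected at $v^{Q'}(u+t\mathbf 1_c)$ and not at $v^{Q'}(u)$. Raising $u_c$ is itself a transfer toward $c$. Hence, with the other coordinates fixed, this happens for at most $t$ values of $u_c$. The probability of any failure is at most $N^2|\mathcal C|\Delta/L<1$. ∎

*Proof of Theorem 2(a).* Let $r=\lceil h/2\rceil+1\le h$ and $e=1+(h\bmod 2)$. The hypothesis says that $n\ge r+e$. Give $r+e-1$ *small* parties $\gamma(1)$ votes each, give one more party $\gamma(h-r+1)$, and give the others none. The $r+e$ parties with votes then tie for the last $r$ seats. Scale these totals to sum $V$ and round them to integers with the same sum and support.

For each set $B$ of $e$ tied parties, obtain $Q^B$ by moving $\lceil\sqrt V\rceil$ votes from every party in $B$ to every tied party outside $B$. For large $V$, exactly the parties in $B$ lose the tie. For each tied party $p$, let $Q^{(p)}$ give $\min_BQ^B_q$ votes to every $q\neq p$ and the rest to $p$. All these vectors are within $O(\sqrt V)$ of the tie, so Lemma 4 applies for large $V$.

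If $p\notin B$, the candidates of $p$ elected at $v^{Q^B}$ are also elected at $v^{Q^{(p)}}$. They fill all seats of $p$ there, because $Q^{(p)}$ is near the tie. Hence $p$ elects the same candidates for every $B$ that does not contain it. In particular, each small party has a fixed representative.

If $r$ representatives have the same type, choose $B$ so that their parties win the tie. This violates (A). Otherwise each type has at least $e$ representatives. Choose $B$ first to consist of $e$ small parties represented by women, and then of $e$ represented by men. The numbers of elected women in these two outcomes differ by $e$, whereas (A) allows a difference of at most $e-1$. ∎

### 4.2 Positive Result for Large Houses

The following mechanism first offers every seat to a woman. It then withdraws half of the offers, using scores that do not depend on the seat vector.

> **Algorithm 1: Offer & Withdraw**
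>
> **Input:** A profile $v$ and, for each party $p$, a fixed list $w_{p,1},\dots,w_{p,h}$ of women.
>
> **Output:** A set of $h$ candidates.
>
> 1. Scale $v$ to total $h-n$ and compute the seat vector $J$.
> 2. Give $w_{p,i}$ the score $\sigma_{p,i}=Q_p-1-i-2v(w_{p,i})$.
> 3. Let $S$ be the $\lfloor h/2\rfloor$ listed women with the highest scores, and let $y_p$ be the number of them in party $p$.
> 4. In each party $p$, elect the women in $\{w_{p,1},\dots,w_{p,J_p}\}\setminus S$ and the top $y_p$ men.

**Lemma 5.** *If $h\ge 30n$, then every $w_{p,i}\in S$ has $i\le J_p$.*

*Proof.* By Lemma 1(b), a nonnegative score implies $i\le Q_p-1\le J_p$. It suffices to find $h/2$ nonnegative scores.

Fix $p$ and let $\ell=\lfloor Q_p\rfloor-1$. A position $i\le \ell$ with a negative score has $2v(w_{p,i})>\ell-i$. If there are $\beta\ge1$ such positions, then

$$
2Q_p\ge 0+1+\dots+(\beta-1)\ge(\beta-1)^2/2 .
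$$

So there are at most $2\sqrt{Q_p}+1$ of them, and party $p$ has at least $Q_p-2\sqrt{Q_p}-3$ nonnegative scores. By the Cauchy–Schwarz inequality, their number over all parties is at least

$$
h-4n-2\sqrt{nh}\ \ge\ h\Big(1-\frac4{30}-\frac2{\sqrt{30}}\Big)>\frac h2 . \qquad∎
$$

*Proof of Theorem 2(b).* By Lemma 5, Algorithm 1 gives $J_p$ seats to party $p$ and $\lfloor h/2\rfloor$ seats to men. This proves (A) and (B), and step 1 gives scale invariance. For (D) it suffices to move $t$ votes from one candidate $d$ to an elected candidate $c$ of party $p$.

Suppose $c$ is a woman. If $d$ belongs to $p$, the score of $c$ falls by $2t$ and no other score falls. Otherwise her score falls by $t$, and no score falls by more than $t$. In both cases every member of $S$ stays ahead of her, so she stays outside $S$. By Lemma 1(a), $J_p$ does not decrease, and she remains elected.

Suppose $c$ is a man. If $d$ belongs to $p$, no score in $p$ falls and the other scores are unchanged. Otherwise every score in $p$ rises by $t$, and no score rises by more than $t$. In both cases $y_p$ does not decrease. The rank of $c$ among the men of $p$ does not worsen, so he remains elected. ∎

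## 5 Consequences for the Design of Parity Mechanisms

Algorithm 1 can pass over a woman in favor of a female colleague with fewer votes, which an open-list law is unlikely to allow. We now describe what can be achieved while keeping (C) and (D).

### 5.1 Positive Result for Two Parties

The *vote maximizing mechanism* computes $J$ and elects the set with the most votes among those that have seat vector $J$ and satisfy (A). Ties between sets are broken by adding $\xi^i$ to the votes of the $i$-th candidate, for an infinitesimal $\xi>0$.

**Theorem 3.** *For two parties, even $h$ and every signpost sequence, the vote maximizing mechanism is satisfactory and satisfies (C) and (D).*

*Proof.* Properties (A), (B), (C) and scale invariance are immediate, and exactness follows from Lemma 1(c). For (D), consider a transfer toward a member $c$ of the elected set $W$, and first hold $J$ fixed. The total of $W$ does not decrease, and the total of a set without $c$ does not increase. So $c$ remains in the optimum. By Lemma 1(a), it remains to show that, for fixed votes, the elected set of a party grows with its number of seats.

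Let $h=2k$. For each type and each $i\le k$, pair the $i$-th best candidate of that type in party 1 with the $(k+1-i)$-th best in party 2. The *margin* of a pair is the first vote count minus the second. An optimal set contains one member of each pair, and its total is a constant plus the margins of the pairs won by party 1. Within each type the margins decrease in $i$. Hence party 1 wins exactly the $J_1$ pairs with the largest margins, and party 2 wins the rest. These sets are nested as required. ∎

### 5.2 The Least Imbalance of Ordinal Mechanisms

Call a mechanism *ordinal* if its outcome depends only on $J$ and the ranking of all candidates by votes, whenever both are uniquely determined. The greedy mechanism of [10] is ordinal. The *imbalance* of a mechanism is the largest absolute difference between the numbers of elected women and men, over all profiles.

The *zipper mechanism* fills the seats of each party alternately with its best remaining woman and its best remaining man. A fixed set of $\lceil n/2\rceil$ parties starts with a woman, and the others start with a man. Although it makes no correction across parties, it is optimal in large houses.

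**Theorem 4.** *Let $\gamma(1)>0$, $n\ge3$ and $h\ge2n^2$. The least imbalance of an ordinal mechanism satisfying (B) and (D) is the element of $\{\lceil n/2\rceil-1,\lceil n/2\rceil\}$ congruent to $h$ modulo two. It is attained by the zipper mechanism, which also satisfies (C). In particular, such a mechanism can satisfy (A) if and only if $h$ is odd and $n\le4$.*

The lower bound rests on the following lemma.

**Lemma 6.** *Let $\gamma(1)>0$, and let an ordinal mechanism satisfy (B) and (D). One can choose a profile for every vector $J\in\mathbb Z_+^n$ with sum $h$, having seat vector $J$, so that the set elected in each party $p$ depends only on $J_p$.*

*Proof.* Fix a leader in each party and a strict order of all other candidates. Let $\Omega$ be the set of positive profiles in which the nonleaders follow this order and every leader is ahead of every nonleader. Every positive vector of party totals occurs in $\Omega$. The subset $\Omega_J$ on which $J$ is the unique seat vector is open, convex and nonempty.

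The hyperplanes on which two leaders tie cut $\Omega_J$ into chambers, and the outcome is constant on each chamber. Consider two adjacent chambers near a point where only two leaders tie. Any other candidate can move the profile from either chamber to the other by taking a few votes from the leader who is ahead. By (D), she has the same status in both chambers. The two leaders belong to different parties with fixed seat numbers, so their status does not change either. Hence all chambers of $\Omega_J$ have the same outcome.

Now let $J'$ arise from $J$ by moving one seat from party $r$ to party $q$. Choose a profile in $\Omega$ without tied leaders such that $Q_q=\gamma(J_q+1)$, $Q_r=\gamma(J_r)$, and $\gamma(J_p)<Q_p<\gamma(J_p+1)$ for every other $p$. Near this profile, a candidate of a third party can move from $\Omega_J$ to $\Omega_{J'}$ by taking a few votes from $r$, and in the opposite direction by taking a few from $q$. So the two outcomes agree on every third party. Any two seat vectors with the same entry $J_p$ are connected by such moves among the other parties. ∎

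*Proof of Theorem 4.* The zipper mechanism is ordinal and satisfies (B) and (C). It satisfies (D) by Lemma 1(a). Its imbalance is at most $\lceil n/2\rceil$, and every imbalance is congruent to $h$ modulo two. It remains to exclude a mechanism with imbalance $D\le\lceil n/2\rceil-2$.

On the profiles of Lemma 6, let $\varphi_p(i)$ be the number of women minus the number of men elected by party $p$ when it has $i$ seats. Then $\varphi_p(0)=0$, every step $\varphi_p(i)-\varphi_p(i-1)$ is odd, and $|\sum_p\varphi_p(J_p)|\le D$ for every seat vector $J$.

Let $g=2D+1\le n$. We claim that every $\varphi_p$ has both a positive and a negative step among its first $g$ steps. Suppose that these steps are all positive, the other case being symmetric. Take two more parties $q,r$. For $0\le a\le h-g$, compare $(J_p,J_q,J_r)=(g,a,h-a-g)$ with $(0,a+g,h-a-g)$. This gives

$$
\varphi_q(a+g)-\varphi_q(a)\ge \varphi_p(g)-2D\ge1 .
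$$

Starting from $a=h\bmod g$, we obtain $\varphi_q(h)\ge\lfloor h/g\rfloor-g\ge n>D$. This is impossible, since party $q$ can win all seats.

Since $2(D+1)\le n-1$, we can choose two disjoint groups of $D+1$ parties and one party outside them. For each party $p$ in the first group, choose a position $i_p\le g$ with a positive step. For each party in the second group, choose one with a negative step. Give $i_p$ seats to each party of one group, $i_p-1$ to each party of the other, and the remaining seats to the outside party. Exchanging the roles of the groups changes $\sum_p\varphi_p(J_p)$ by at least $2(D+1)>2D$, a contradiction. ∎

### 5.3 Exact Parity with Approximate Proportionality

Relaxing (B) instead costs an error that does not grow with $n$.

**Theorem 5.** *For every $n$ and every even $h$, there is an exact and scale invariant mechanism satisfying (A), (C) and (D) in which the number of seats of each party $p$ differs from its quota $hQ_p/\sum_qQ_q$ by less than two.*

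*Proof.* Let $h=2k$ and scale the votes to total $h$. If the women have at least $k$ votes, let $\tau\ge0$ be the unique solution of $\sum_q\max\{P_{q\mathsf f}-\tau,0\}=k$, and set

$$
z_{q\mathsf f}=\max\{P_{q\mathsf f}-\tau,\,0\},\qquad z_{q\mathsf m}=P_{q\mathsf m}+\min\{P_{q\mathsf f},\,\tau\}.
$$

If the men have at least $k$ votes, exchange the types in this definition. In case of equality both versions give $z=P$. Each column of $z$ sums to $k$, and row $q$ sums to $Q_q$.

Round each column $t$ by Hamilton's method, that is, award its $k$ seats to the largest of the numbers $z_{qt}-i$ with $i\in\mathbb Z_+$. Within each party and type, elect the top candidates. Every entry is rounded to its floor or its ceiling, which gives the error bound and exactness. Properties (A), (C) and scale invariance are immediate.

For (D), consider by symmetry a transfer toward an elected woman of party $p$. By splitting the transfer in two, we may assume that the women's total is at least $k$ throughout or at most $k$ throughout.

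In the first case $z_{p\mathsf f}>0$, so $P_{p\mathsf f}>\tau$. The gain of $P_{p\mathsf f}$ therefore counts in full in the equation for $\tau$, and it is at least the combined loss of the other $P_{q\mathsf f}$. Hence $\tau$ does not decrease. In the second case no $P_{q\mathsf m}$ increases, so $\tau$ does not increase, and $z_{q\mathsf f}=P_{q\mathsf f}+\min\{P_{q\mathsf m},\tau\}$.

In both cases no $z_{q\mathsf f}$ with $q\ne p$ increases, and so $z_{p\mathsf f}$ does not decrease. The women of $p$ lose no seat, and the candidate's rank among them does not worsen. ∎

Our results leave some cases open. Theorem 1 does not cover odd houses, Adams' method or nonstationary signposts. For odd $h$, the zipper mechanism satisfies (A)–(D) when $n\le4$. When $n\ge5$ and $\gamma(1)>0$, we exclude such a mechanism only if $h\le 2n-7$, or if it is ordinal and $h\ge2n^2$. We also do not know the best constant in Theorem 2.

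## Appendix

*Proof of Lemma 1.* For (a), no quotient of $p$ decreases, no other quotient increases, and the tie-breaking order is fixed.

For (b), suppose $J_p+1<Q_p$. Then the unselected quotient $Q_p/\gamma(J_p+1)$ exceeds one, and so does every selected quotient. Thus $Q_q>\gamma(J_q)\ge J_q-1$ whenever $J_q\ge1$, and $Q_q>J_q-1$ also holds when $J_q=0$. Summing over $q$ gives $h-n>h-n$, a contradiction.

For (c), the $h$ quotients $Q_p/\gamma(i)$ with $i\le Q_p$ are at least one, and all others are at most one. A tie between the two groups would require both $\gamma(i)=i$ for some $i\ge1$ and $\gamma(j)=j-1$ for some $j\ge2$, which is excluded. ∎
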